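# Adaptive estimation of linear time series and lattice models when truncation is not negligible

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider efficient estimation of parametric models for a stationary linear time series or lattice process whose independent, identically distributed innovations have unknown distribution. Conditional-sum-of-squares (CSS) estimates, and the adaptive estimates that improve on them, use residuals from a truncated filter, under conditions which make the truncation negligible. We show that adaptive estimation needs no such conditions. The transfer function must be smooth in the parameters and satisfy an integrability condition, but it need not be smooth in frequency, causal or invertible, and no rate of decay is imposed on its coefficients. If the innovations have finite fourth moment and finite Fisher information, and the parameter is identified, interior and has nonsingular information matrix, our estimate is $n^{1/2}$-consistent and asymptotically normal. If the information for scale is also finite, it attains the efficiency bound of the normalized model with known innovation density. The truncation bias is estimated and removed, instead of being bounded. Under the same conditions the CSS estimate can converge arbitrarily slowly.

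## 1. Introduction

Let $x_t$, $t\in\mathbb Z^d$, be a real-valued stationary time series ($d=1$) or lattice process ($d\ge2$), generated by

$$x_t=\sum_{j\in\mathbb Z^d}b_j(\theta_0)\varepsilon_{t-j}. \tag{1.1}$$

The $\varepsilon_t$ are independent and identically distributed, with zero mean, variance $\sigma_0^2>0$ and unknown distribution $F_0$. The $b_j(\theta)$ are known real functions, square summable in $j$, and $\theta_0$ is an unknown element of a compact set $\Theta\subset\mathbb R^p$. We observe $x_t$ on a set $\Lambda=\Lambda_n$ of $n$ sites.

When $d=1$, $\Lambda=\{1,\dots,n\}$ and (1.1) has an autoregressive (AR) form with coefficients $\alpha_j(\theta_0)$, the usual proxy for $\varepsilon_t$ is

$$e_t(\theta)=\sum_{j=0}^{t-1}\alpha_j(\theta)x_{t-j}. \tag{1.2}$$

The conditional-sum-of-squares (CSS) estimate of Box and Jenkins [6] minimizes $\sum e_t^2(\theta)$. In stationary fractional models $E\{e_t(\theta_0)-\varepsilon_t\}^2$ is only $O(t^{-1})$, and Robinson [20] explained why the truncation in (1.2) nevertheless leaves the limit distribution unaffected. Hualde and Robinson [15] and Bardet and Tchabo MBienkeu [1] treated further long memory models.

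CSS is generally inefficient unless $F_0$ is normal. An adaptive estimate does as well asymptotically as if $F_0$ were known (see Bickel [4]). Such estimates were developed for short memory series by Kreiss [16] and Drost, Klaassen and Werker [9], and for fractional series by Hallin and Serroukh [12], Ling [18] and Robinson [19]. Gassiat [10] treated noncausal autoregressions. Velasco [24] obtained efficient estimates for possibly noncausal and noninvertible models from characteristic functions of pairs of residuals. As far as we know, the conditions in all this work ensure that the unobserved part of the process can be ignored in the limit.

There are several reasons why it may not be ignorable. The coefficients may decay slowly or irregularly. The transfer function may have zeros: if $x_t=\varepsilon_t-\varepsilon_{t-1}$, the error in (1.2) is $-\varepsilon_0$ for every $t$. Observations may be missing. For $d\ge2$, a fraction of order at least $n^{-1/2}$ of the sites is on the boundary of $\Lambda$, which causes the edge effect found by Guyon [11].

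For quadratic statistics the resulting bias depends only on second moments. It can be handled by reweighting or tapering [8, 11, 21], or by using the exact Gaussian likelihood, as in [22]. The nonlinear statistics needed for efficiency are harder to deal with. Their bias depends on the whole of $F_0$, which is itself visible only through the contaminated residuals. We show that adaptive estimation is possible all the same.

Write $\int$ for integration over $(-\pi,\pi]^d$ with respect to normalized Lebesgue measure, and put

$$\beta_\theta(\lambda)=\sum_jb_j(\theta)e^{ij'\lambda},\qquad f_\theta=|\beta_\theta|^2,\qquad \gamma_\theta(\lambda)=\frac1{\beta_\theta(\lambda)}\frac{\partial\beta_\theta(\lambda)}{\partial\theta}=\sum_k\zeta_k(\theta)e^{ik'\lambda}. \tag{1.3}$$

We suppose that, for almost all $\lambda$, $\beta_\theta(\lambda)$ is nonzero and continuously differentiable in $\theta$ on an open set $\Theta^*\supset\Theta$. With $L(\lambda)=\sup_{\Theta^*}\|\gamma_\theta(\lambda)\|$, we require that for some $a\in(0,1]$

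$$\sup_{\theta\in\Theta^*}\int\left(f_\theta e^{aL}+f_\theta^{-a}\right)<\infty. \tag{1.4}$$

By Hölder's inequality, $\int e^{cL}<\infty$ for some $c>0$. Since the scale of $F_0$ is unknown we can rescale $\beta_\theta$, and we adopt the normalization

$$\int\log f_\theta=0,\qquad\theta\in\Theta^*. \tag{1.5}$$

In causal and invertible models this is the convention $\alpha_0(\theta)\equiv1$. The $\zeta_k(\theta)$ are real, and (1.5) gives $\zeta_0(\theta)=0$. Finally we suppose that

$$\#\{t\in\Lambda_n:\ t+k\notin\Lambda_n\}=o(n)\qquad\text{for every }k\in\mathbb Z^d. \tag{1.6}$$

We call the requirements stated from (1.3) to (1.6) the *model conditions*.

If $F_0$ has absolutely continuous density $g$, let $\psi=-\dot g/g$, the dot denoting differentiation, and $J=E\psi^2(\varepsilon_0)$. With $\zeta_k=\zeta_k(\theta_0)$, define

$$\Omega=\sum_{k\ne0}\left(J\sigma_0^2\,\zeta_k\zeta_k'+\zeta_k\zeta_{-k}'\right). \tag{1.7}$$

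Our main result, Theorem 2, provides under the model conditions an estimate $\hat\theta_n$, not depending on $F_0$, such that

$$n^{1/2}(\hat\theta_n-\theta_0)\to_dN(0,\Omega^{-1}). \tag{1.8}$$

This holds whenever $E\varepsilon_0^4<\infty$, $J<\infty$, $\theta_0$ is an identified interior point of $\Theta$, and $\Omega$ is nonsingular. If also $E\varepsilon_0^2\psi^2(\varepsilon_0)<\infty$, then $\Omega^{-1}$ is the efficiency bound for the normalized model with $F_0$ known.

The model conditions cover, after rescaling, the following cases.

- Fractional ARIMA models with memory parameter in any compact subset of $(-\infty,\frac12)$, and with AR and moving average zeros off the unit circle but on either side of it. All-pass factors, which second moments cannot detect, are allowed, as are fractional factors at known nonzero frequencies.
- Multilateral lattice autoregressions whose polynomial has no zero on the torus, in any dimension, and fractional fields with $\beta_\theta=\{\sum_i(1-\cos\lambda_i)\}^{-\theta}$, $\theta<d/4$.
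- Any family $\beta_\theta=\beta\exp(\theta'\gamma)$ with real coefficients, in which $\gamma$ is bounded, $\beta$ is square integrable and some negative power of $|\beta|$ is integrable. Here the spectral density can be unbounded on every interval.

Differencing a time series preserves the model conditions and does not alter $\Omega$. Unit roots and polynomial trends can therefore be removed by differencing as often as may be needed, with no increase in asymptotic variance. Condition (1.6) allows rectangles whose sides diverge at any rates, with any $o(n)$ nonrandom sites deleted.

The conditions do not allow the position of a pole or zero to depend on $\theta$, and we do not estimate trend coefficients. The estimate is designed to establish what is attainable, and we make no claim about its finite-sample performance.

Section 2 gives a consistent initial estimate. Section 3 studies residuals, whose mean squared error tends to zero at no guaranteed rate. The central step is in Section 4. There we arrange that each residual is the innovation plus an independent error made up of small multiples of other innovations. The distribution of this error depends only weakly on $F_0$, so the characteristic function of $F_0$ can be recovered by a contraction, and the bias estimated to $o_p(n^{-1/2})$. Section 5 proves (1.8), and Section 6 the efficiency bound. Section 7 shows that the CSS estimate can converge arbitrarily slowly under the conditions of Theorem 2.

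## 2. Consistency

In this section we require the model conditions and $E\varepsilon_0^4<\infty$, but no density. We say that $\theta_0$ is *identified* if, for each $\theta\in\Theta\setminus\{\theta_0\}$,

$$\beta_\theta/\beta_{\theta_0}\ \text{ is not a.e. equal to }\ \pm e^{ik'\lambda}\ \text{ for any }k\in\mathbb Z^d, \tag{2.1}$$

and, in case $F_0$ is normal, $f_\theta\ne f_{\theta_0}$ on a set of positive measure. If either requirement fails, two values of $\theta$ can generate the same process.

We note two consequences of the model conditions. First, for $\theta\in\Theta$ and small $r=\|\theta^*-\theta\|$,

$$|\beta_{\theta^*}/\beta_\theta-1|\le rLe^{rL}, \tag{2.2}$$

so $\theta\mapsto\beta_\theta$ is continuous in $L^2$. Second, a function orthogonal to every $e^{ik'\lambda}\beta_\theta$ vanishes a.e., so

$$\inf_q\int|1-q\beta_\theta|^2=0, \tag{2.3}$$

where $q$ ranges over trigonometric polynomials with real coefficients.

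Let $\mathcal F(A)$ be the set of distributions with zero mean and fourth moment at most $A$. It is compact under weak convergence. Put

$$\bar A=1+\Big\{\min_\Theta\sum_jb_j^4(\theta)\Big\}^{-1}\frac1n\sum_{t\in\Lambda}x_t^4.$$

Enumerate the finitely supported rational arrays on $\mathbb Z^d$ as $u^{(1)},u^{(2)},\dots$. Let $c_l(\theta,F)$ be the expectation of $\exp(i\sum_ju_j^{(l)}x_j)$ under $(\theta,F)$. Let $\hat c_l$ be the average over $t\in\Lambda$ of $\exp(i\sum_ju_j^{(l)}x_{t+j})$, unobserved values being replaced by zero. Define $(\bar\theta,\bar F)$ as a measurable minimizer of

$$\sum_l2^{-l}|\hat c_l-c_l(\theta,F)|\qquad\text{over }\Theta\times\mathcal F(\bar A). \tag{2.4}$$

**Theorem 1.** *Under the model conditions, if $E\varepsilon_0^4<\infty$ and $\theta_0$ is identified, then in probability $\bar\theta\to\theta_0$, $\bar F\to F_0$ weakly, and $\bar A\to A_0$, where $E\varepsilon_0^4<A_0<\infty$.*

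*Proof.* By (1.6) and the mean ergodic theorem, $\hat c_l\to_pc_l(\theta_0,F_0)$ and $\bar A$ has a finite limit $A_0$. This exceeds $E\varepsilon_0^4$ because $Ex_0^4\ge E\varepsilon_0^4\sum_jb_j^4(\theta_0)$. Hence

$$\sum_l2^{-l}|c_l(\bar\theta,\bar F)-c_l(\theta_0,F_0)|\to_p0.$$

A weakly convergent sequence in $\mathcal F(A_0+1)$ can be coupled to converge in mean square. With (2.2), this shows that each $c_l$ is continuous on the compact set $\Theta\times\mathcal F(A_0+1)$. It remains to show that $(\theta,F)=(\theta_0,F_0)$ if the two pairs generate the same process. This is essentially the uniqueness theorem of Cheng [7], which has a short proof under our moment condition.

Equality of spectral densities and (1.5) imply that $F$ has variance $\sigma_0^2$ and that $w=\beta_{\theta_0}/\beta_\theta$ has modulus one. Its Fourier coefficients thus satisfy $\sum w_j^2=1$. Applying the filters in (2.3) to both representations shows that $F$ is the distribution of $\sum_jw_j\varepsilon_{-j}$. Put

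$$\kappa(F)=\sup_{s\neq0}|s|^{-3}\Big|\int e^{isz}\,dF(z)-e^{-\sigma_0^2s^2/2}\Big|<\infty.$$

Comparing products factor by factor gives $\kappa(F)\le\kappa(F_0)\sum|w_j|^3$. The same holds with $F$ and $F_0$ interchanged, since $1/w=\bar w$. Hence either $F_0$ is normal, or $\sum|w_j|^3=1$, in which case $w=\pm e^{ik'\lambda}$. In both cases identification gives $\theta=\theta_0$. Then $w=1$ and $F=F_0$. □

## 3. Residuals

We continue to assume the model conditions and $E\varepsilon_0^4<\infty$. Vectors and matrices indexed by $\Lambda$ are extended by zeros to $\mathbb Z^d$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|A\|_2^2=\sum A_{tj}^2$. If $\|A\|_2<\infty$ then $A\varepsilon$ is well defined and $E\|A\varepsilon\|^2=\sigma_0^2\|A\|_2^2$.

The letter $K$ denotes a generic constant. When $r$ is the distance between two points of $\Theta$, $\omega$ denotes a generic nonrandom quantity that is arbitrarily small once $n$ is large enough and $r$ small enough, uniformly in the two points.

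For square integrable $w$ with real Fourier coefficients $w_j$, let $B(w)$ have elements $w_{t-j}$, $t\in\Lambda$, $j\in\mathbb Z^d$. For integrable $v$, let $\Gamma(v)$ have elements $v_{t-s}$, $s,t\in\Lambda$. Thus $B(w)B(w)'=\Gamma(|w|^2)$ and $\|B(w)\|_2^2=n\int|w|^2$. The matrix $Q=B(1)$ projects on the coordinates in $\Lambda$, and the data vector is $x=B(\beta_{\theta_0})\varepsilon$. Define

$$R_\theta=B(\beta_\theta)'\Gamma(f_\theta)^{-1},\qquad P_\theta=R_\theta B(\beta_\theta),\qquad\eta_n=n^{-1}+n^{-1/2}\sup_\Theta\|P_\theta-Q\|_2. \tag{3.1}$$

Here $P_\theta$ is the orthogonal projection on the row space of $B(\beta_\theta)$. The vector $R_{\theta_0}x=P_{\theta_0}\varepsilon$ is the best linear predictor of $\varepsilon$ from the data, as in the back-forecasting of [6].

**Lemma 1.** *As $n\to\infty$, $\eta_n\to0$.*

*Proof.* Both projections have rank $n$, so

$$\|P_\theta-Q\|_2^2=2\sum_{t\in\Lambda}\{1-(P_\theta)_{tt}\}. \tag{3.2}$$

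The summand is the squared distance of the $t$-th unit vector from the row space of $B(\beta_\theta)$. It is at most $1$. It is also at most $\int|1-q\beta_\theta|^2$, provided $t-k\in\Lambda$ for each $k$ with $q_k\ne0$. By (2.2), (2.3) and compactness, finitely many $q$ suffice to bring this integral below any given level for all $\theta\in\Theta$. Now apply (1.6). □

The next lemma is where (1.4) takes the place of smoothness in frequency.

**Lemma 2.** *Let $\theta,\theta^*\in\Theta$, $h=\theta^*-\theta$, $r=\|h\|$ and $D=R_\theta B(\beta_{\theta^*})-P_\theta$. For small enough $r$,*

$$\|D\|\le Krn^{1/4},\qquad\|D\|_2\le Krn^{1/2},\qquad\|D-B(h'\gamma_\theta)\|_2\le\omega rn^{1/2}. \tag{3.3}$$

*The last bound also holds with $\gamma_{\theta^*}$ in place of $\gamma_\theta$.*

*Proof.* Write $f=f_\theta$, $\Gamma=\Gamma(f)$, and define a probability measure $\mu$ by

$$\int v\,d\mu=n^{-1}\operatorname{tr}\{\Gamma^{-1}\Gamma(vf)\}.$$

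For $c>0$ we have $\Gamma^{-1}=(\Gamma+cI)^{-1}+c\,\Gamma^{-1}(\Gamma+cI)^{-1}$, and $0\le\Gamma(f1_{L>u})\le\Gamma$ in the matrix ordering. Hence

$$\mu(L>u)\le\frac1c\int_{L>u}f+\frac cn\operatorname{tr}(\Gamma+cI)^{-1}.$$

The block matrix with diagonal blocks $\Gamma(f+c)$ and $\Gamma(1/(f+c))$ and identity off-diagonal blocks is a Gram matrix. Therefore $(\Gamma+cI)^{-1}\le\Gamma(1/(f+c))$, and by (1.4)

$$\mu(L>u)\le\frac1c\int_{L>u}f+\int\frac c{c+f}\le K\left(c^{-1}e^{-au}+c^a\right).$$

Taking $c=e^{-au/2}$ shows that $L$ has an exponential tail under $\mu$, uniformly in $n$ and $\theta$. By (2.2), the function $w=(\beta_{\theta^*}/\beta_\theta-1)/r$ consequently satisfies, for small $r>0$,

$$\int|w|^4\,d\mu+\int|w|^4\le K. \tag{3.4}$$

Put $A(v)=R_\theta B(v\beta_\theta)$, so that $D=rA(w)$ and $\|A(v)\|_2^2=n\int|v|^2d\mu$. This gives the second bound in (3.3). If $v$ is bounded, then $A(v)=P_\theta\mathcal L$ and $B(v)=Q\mathcal L$, where $\mathcal L=(v_{t-j})_{t,j\in\mathbb Z^d}$ has norm at most $\sup|v|$. Splitting $w$ according to whether $|w|\le M$, and using (3.4), we obtain

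$$\|A(w)\|\le M+Kn^{1/2}/M,\qquad\|A(w)-B(w)\|_2\le n^{1/2}(M\eta_n+K/M).$$

Take $M=n^{1/4}$ in the first inequality and $M=\eta_n^{-1/2}$ in the second. Finally, for almost all $\lambda$, $\gamma_\theta(\lambda)$ is uniformly continuous on a compact neighbourhood of $\Theta$. Dominated convergence then shows that $\int|w-h'\gamma_\theta/r|^2$ and $\int\|\gamma_\theta-\gamma_{\theta^*}\|^2$ tend to zero with $r$, uniformly. □

We also need bounds for nonlinear functions of residuals. Expectations such as $E\dot\phi$ and $E\varepsilon\phi$ stand for $E\dot\phi(\varepsilon_0)$ and $E\varepsilon_0\phi(\varepsilon_0)$.

**Lemma 3.** *Let $H\subset\Lambda$, and let $C$ and $U$ have rows indexed by $\Lambda$ and finite $\|\cdot\|_2$ norm. The functions below are twice continuously differentiable, and $K$ depends only on their stated bounds and on a bound for $E\varepsilon_0^4$.*

*(i) If $\dot\phi(0)$ and $\ddot\phi$ are bounded, then*

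$$\operatorname{var}\sum_{t\in H}\phi((C\varepsilon)_t)\le K\|C\|^2(n+\|C\|_2^2). \tag{3.5}$$

*(ii) Let $\phi_1,\phi_2$ and their first two derivatives be bounded, with $E\phi_1=E\phi_2=0$. For $k\ne0$ with $H-k\subset\Lambda$, put $\Phi(y)=\sum_{t\in H}\phi_1(y_t)\phi_2(y_{t-k})$. Then*

$$\operatorname{var}\{\Phi(C\varepsilon)-\Phi(Q\varepsilon)\}\le K(1+\|C\|^2)\|C-Q\|_2^2, \tag{3.6}$$

*and, for square integrable $w$ with real Fourier coefficients,*

$$\begin{aligned}&\left|E\Phi(C\varepsilon+U\varepsilon)-E\Phi(C\varepsilon)-\#H\,\big(w_kE\dot\phi_1E\varepsilon\phi_2+w_{-k}E\varepsilon\phi_1E\dot\phi_2\big)\right|\\&\qquad\le K\left\{(\|C-Q\|_2+\|U\|_2)\|U\|_2+n^{1/2}\|U-B(w)\|_2\right\}.\end{aligned} \tag{3.7}$$

*Proof.* We use the Efron–Stein inequality [5, Section 3.1]: if $X$ is a square integrable function of the $\varepsilon_j$, and $X_j$ does not depend on $\varepsilon_j$, then $\operatorname{var}X\le\sum_jE(X-X_j)^2$. It extends to countably many variables by martingale convergence. We form $X_j$ by setting $\varepsilon_j=0$. Let $c_j$ be the columns of $C$, $y=C\varepsilon$ and $y^j=y-c_j\varepsilon_j$.

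For (i), denote the sum by $\Phi(y)$. In both parts $\nabla\Phi$ is Lipschitz with constant $K$. Thus

$$\Phi(y)-\Phi(y^j)=\varepsilon_jc_j'\nabla\Phi(y^j)+O(\varepsilon_j^2\|c_j\|^2).$$

Using the independence of $\varepsilon_j$ and $y^j$, and then replacing $y^j$ by $y$, we bound the mean square by $KE\{c_j'\nabla\Phi(y)\}^2+K\|c_j\|^4$. Summing over $j$ gives (3.5), because $E\|\nabla\Phi(y)\|^2\le K(n+\|C\|_2^2)$.

For (3.6), let $q_j$ and $v_j$ be the columns of $Q$ and of $V=C-Q$. Put $e=Q\varepsilon$ and $e^j=e-q_j\varepsilon_j$. Then

$$X-X_j=\{\Phi(y)-\Phi(y-v_j\varepsilon_j)\}+\{\Phi(y^j+q_j\varepsilon_j)-\Phi(y^j)-\Phi(e^j+q_j\varepsilon_j)+\Phi(e^j)\}.$$

The second term involves only the summands with $t=j$ and $t=j+k$. Its modulus is at most $K\sum|y_i^j-e_i^j|$, summed over $i=j,j\pm k$, so its mean squares add up to at most $K\|V\|_2^2$. By the argument for (i), the mean squares of the first term add up to at most

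$$KE\|V'\nabla\Phi(y)\|^2+K(1+\|C\|^2)\|V\|_2^2.$$

Now $E\|V'\{\nabla\Phi(y)-\nabla\Phi(e)\}\|^2\le K\|V\|^2\|V\|_2^2$. The elements of $\nabla\Phi(e)$ are bounded, and have zero mean because $E\phi_1=E\phi_2=0$. Each is correlated with at most four others. Hence $E\|V'\nabla\Phi(e)\|^2\le K\|V\|_2^2$, which proves (3.6).

For (3.7), note that $\|\nabla\Phi\|\le Kn^{1/2}$. The difference between $\Phi(y+U\varepsilon)-\Phi(y)$ and $\nabla\Phi(e)'B(w)\varepsilon$ is therefore at most

$$K(\|V\varepsilon\|+\|U\varepsilon\|)\|U\varepsilon\|+Kn^{1/2}\|\{U-B(w)\}\varepsilon\|$$

in modulus. Apply the Schwarz inequality, and evaluate $E\nabla\Phi(e)'B(w)\varepsilon$ by independence. □

Lemma 3 extends to complex-valued functions on taking real and imaginary parts.

## 4. Correction for truncation

Fix an integer $m\ge1$ and a point $\theta\in\Theta$. From now on $K$ and $\omega$ may depend on $m$, but they are uniform over $F_0\in\mathcal F(m)$. We take $n$ so large that

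$$8m^3\eta_n\le1. \tag{4.1}$$

Let $W=\{-m,\dots,m\}^d$ and $W_0=W\setminus\{0\}$. Define

$$G=\Big\{t:\ t+W\subset\Lambda,\ \sum_{j\in t+W}\{1-(P_\theta)_{jj}\}\le\eta_n\Big\},\qquad H=\{t:\ t+W\subset G\}.$$

By (1.6), (3.2) and Markov's inequality, $n-\#H=o(n)$ uniformly in $\theta$. We write $\operatorname{av}$ for the average over $t\in H$.

For $t\in G$, consider the submatrix of $P_\theta$ with rows and columns in $t+W$. Its difference from the identity is semidefinite, with trace at most $\eta_n$ in modulus, so its inverse is within $2\eta_n$ of the identity. Let row $t$ of a matrix $S$ be row $t$ of this inverse, extended by zeros. Let the rows outside $G$ be zero. Our residuals are

$$y=SR_\theta x. \tag{4.2}$$

When $\theta=\theta_0$ they equal $C\varepsilon$, where $C=SP_\theta$. Since $CC'=SP_\theta S'$, we have for $t\in G$

$$C_{tt}=1,\qquad C_{t,t+k}=0\quad(k\in W_0),\qquad\sum_{j\ne t}C_{tj}^2\le2\eta_n. \tag{4.3}$$

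Also $\|S-Q_G\|\le K\eta_n$, where $Q_G$ projects on the coordinates in $G$, because $S$ is banded.

Let $\mathcal C_s=\{z\in\mathbb C:|z|\le1,\ |z-1|\le ms^2\}$. Let $\mathcal C$ be the set of all functions $\chi$ on $[-m,m]$ with $\chi(s)\in\mathcal C_s$. It is complete under the metric

$$\sup_{s\ne0}s^{-2}|\chi_1(s)-\chi_2(s)|. \tag{4.4}$$

If $F_0\in\mathcal F(m)$, its characteristic function $\varphi$ belongs to $\mathcal C$. For $\chi\in\mathcal C$, $k\in W_0$ and $|s|,|u|\le m$, put

$$\rho_k(s,u;\chi)=\operatorname{av}\prod_{j\ne t,\,t-k}\chi(sC_{tj}+uC_{t-k,j}). \tag{4.5}$$

By (4.1) and (4.3) the arguments lie in $[-m,m]$, and their squares add up to at most $4\eta_n(s^2+u^2)$. The function $\rho(s;\chi)=\rho_k(s,0;\chi)$ does not depend on $k$. The purpose of (4.3) is the exact factorization

$$E\operatorname{av}\exp\{is(C\varepsilon)_t+iu(C\varepsilon)_{t-k}\}=\varphi(s)\varphi(u)\rho_k(s,u;\varphi). \tag{4.6}$$

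Put $\tilde\varphi(s)=\operatorname{av}(e^{isy_t}-isy_t)$, and let $\Pi_s$ be the nearest-point projection on the convex set $\mathcal C_s$. We estimate $\varphi$ by the solution $\hat\varphi\in\mathcal C$ of

$$\chi(s)=\Pi_s\left[\tilde\varphi(s)+\chi(s)\{1-\rho(s;\chi)\}\right],\qquad|s|\le m. \tag{4.7}$$

To see that it exists and is unique, compare products factor by factor. This gives $|1-\rho(s;\chi)|\le2m^3\eta_n$. It also shows that the right sides of (4.7) at $\chi_1$ and $\chi_2$ differ by at most

$$2m^3\eta_n|\chi_1-\chi_2|(s)+\operatorname{av}\sum_{j\ne t}|\chi_1-\chi_2|(sC_{tj}). \tag{4.8}$$

By (4.1) and (4.3), the right side of (4.7) is thus a contraction with constant $\frac12$ in the metric (4.4). The related question of determining a distribution from that of a linear form was studied by Belomestny [2].

The corrected statistics are

$$Z_k(s,u;\theta)=\operatorname{av}\{e^{isy_t}-\hat\varphi(s)\}\{e^{iuy_{t-k}}-\hat\varphi(u)\}-\nu_k(s,u;\hat\varphi), \tag{4.9}$$

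where

$$\nu_k(s,u;\chi)=\chi(s)\chi(u)\{\rho_k(s,u;\chi)-\rho_k(s,0;\chi)-\rho_k(0,u;\chi)+1\}.$$

The first term of (4.9) is a generalized autocovariance of the kind used by Hong [14] and Velasco [24]. The second estimates its truncation bias.

**Lemma 4.** *Assume the model conditions and $F_0\in\mathcal F(m)$. For nonrandom $\theta\in\Theta$ put $h=\theta_0-\theta$, $r=\|h\|$ and $\tau=n^{-1/2}+rn^{-1/4}$. Let $\phi_s(z)=e^{isz}-\varphi(s)$. For $k\in W_0$ and $|s|,|u|\le m$,*

$$Z_k(s,u;\theta)=\frac1n\sum_{t\in\Lambda}\phi_s(\varepsilon_t)\phi_u(\varepsilon_{t-k})+h'\big(\zeta_kE\dot\phi_sE\varepsilon\phi_u+\zeta_{-k}E\varepsilon\phi_sE\dot\phi_u\big)+\mathcal R, \tag{4.10}$$

*where, for a nonnegative random variable $\xi$,*

$$|\mathcal R|\le\omega r+\xi,\qquad E\xi\le\omega\tau. \tag{4.11}$$

*Proof.* Call a random variable negligible if it satisfies (4.11). We have $y=(C+U)\varepsilon$, where $U=SD$ and $D$ is as in Lemma 2 with $\theta^*=\theta_0$. With $B=B(h'\gamma_{\theta_0})$,

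$$U-B=S(D-B)+(S-Q_G)B-(Q-Q_G)B.$$

The last matrix has $o(n)$ nonzero rows, each of norm at most $Kr$. Lemma 2 and (4.3) therefore give

$$\begin{gathered}\|U-B\|_2\le\omega rn^{1/2},\qquad\|U\|_2\le Krn^{1/2},\\ \|C-Q\|_2\le\omega n^{1/2},\qquad\|C+U\|\le Kn^{1/2}\tau.\end{gathered} \tag{4.12}$$

We first deal with $\hat\varphi$. Let $\varphi^\circ$ solve (4.7) with $E\tilde\varphi$ in place of $\tilde\varphi$. Observe that $\varphi$ solves it with $\varphi\rho(\cdot\,;\varphi)$ in place of $\tilde\varphi$. By (4.6), the latter is the expectation that $\tilde\varphi$ would have if $U$ were zero.

The function $z\mapsto s^{-2}(e^{isz}-1-isz)$ has first derivative bounded by $|z|$ and second derivative bounded by $1$. So (4.12), the Schwarz inequality and (3.5) yield

$$|E\tilde\varphi(s)-\varphi(s)\rho(s;\varphi)|\le Krs^2,\qquad E|\tilde\varphi(s)-E\tilde\varphi(s)|^2\le K\tau^2s^4.$$

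The contraction property gives $|\varphi^\circ(s)-\varphi(s)|\le Krs^2$. Next put

$$\varsigma=\sup_{s\ne0}s^{-2}\{E|\hat\varphi(s)-\varphi^\circ(s)|^2\}^{1/2},$$

which is at most $2m$. The arguments $sC_{tj}$ in (4.8) are nonrandom, so Minkowski's inequality gives $\varsigma\le K\tau+\varsigma/2$. Thus

$$|\varphi^\circ(s)-\varphi(s)|\le Krs^2,\qquad\{E|\hat\varphi(s)-\varphi^\circ(s)|^2\}^{1/2}\le K\tau s^2. \tag{4.13}$$

We turn to the estimated bias. The factor in braces in $\nu_k$ is $O(\eta_n)$ on $\mathcal C$, and

$$|\rho_k(s,u;\chi_1)-\rho_k(s,u;\chi_2)|\le\operatorname{av}\sum_{j\ne t,\,t-k}|\chi_1-\chi_2|(sC_{tj}+uC_{t-k,j}).$$

Since the squared arguments add up to $O(\eta_n)$, (4.13) implies

$$|\nu_k(s,u;\varphi^\circ)-\nu_k(s,u;\varphi)|\le K\eta_nr,\qquad E|\nu_k(s,u;\hat\varphi)-\nu_k(s,u;\varphi^\circ)|\le K\eta_n\tau.$$

Replacing $\hat\varphi$ by $\varphi$ in $\nu_k$ thus has negligible effect, however slowly $\eta_n$ tends to zero.

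With $\delta=\hat\varphi-\varphi$, the first term of (4.9) differs from $\operatorname{av}\phi_s(y_t)\phi_u(y_{t-k})$ by

$$\delta(s)\delta(u)-\delta(s)\operatorname{av}\phi_u(y_{t-k})-\delta(u)\operatorname{av}\phi_s(y_t).$$

By (4.12) and (3.5), each of the last two averages has mean at most $\omega$ in modulus and standard deviation at most $K\tau$. By (4.13), each of the three products is then bounded by $(Kr+\xi_1)(\omega+\xi_2)$, with $E\xi_i^2\le K\tau^2$. This is negligible.

It remains to consider $\operatorname{av}\phi_s(y_t)\phi_u(y_{t-k})-\nu_k(s,u;\varphi)$. By (4.6),

$$\nu_k(s,u;\varphi)=E\operatorname{av}\phi_s((C\varepsilon)_t)\phi_u((C\varepsilon)_{t-k}).$$

Hence, by (3.7) and (4.12), the expectation of the quantity under consideration is within $\omega r$ of the second term of (4.10). By (3.6), applied to $C+U$, its deviation from its expectation is within $\omega\tau$ in root mean square of $\operatorname{av}\phi_s(\varepsilon_t)\phi_u(\varepsilon_{t-k})$. These last summands are uncorrelated, so averaging over $\Lambda$ instead of $H$ makes a difference of $o(n^{-1/2})$ in root mean square. □

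## 5. Asymptotic normality

We now add to the conditions of Section 2 that $F_0$ has an absolutely continuous density with $J<\infty$, that $\theta_0$ is in the interior of $\Theta$, and that $\Omega$ is nonsingular. We can write

$$\Omega=(J\sigma_0^2-1)\sum_k\zeta_k\zeta_k'+\frac12\int\frac{\partial\log f_{\theta_0}}{\partial\theta}\frac{\partial\log f_{\theta_0}}{\partial\theta'},$$

and $J\sigma_0^2>1$ unless $F_0$ is normal. For non-normal $F_0$, nonsingularity therefore means only that the elements of $\gamma_{\theta_0}$ are linearly independent over the reals.

As in Beran [3] and Robinson [19], we approximate $\psi$ by a series, using integration by parts. Let $s_1,s_2,\dots$ be dense in $\mathbb R$, with $|s_l|\le l$, and put

$$v(z)=(\cos s_1z,\sin s_1z,\dots,\cos s_mz,\sin s_mz)'.$$

For a distribution $F$ with finite mean, let $E_F$ denote expectation when $z\sim F$. Define

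$$\bar v=v-E_Fv,\qquad\pi_m(F)=(E_F\bar v\bar v'+m^{-1}I)^{-1}E_F\dot v,\qquad\psi_m=\pi_m(F)'\bar v,$$

$$\ell_m(z)=m\sin(z/m)-E_F\{m\sin(z/m)\}.$$

Each element of $\bar v(z_1)\ell_m(z_2)$ is a fixed linear combination of products of the centred exponentials with frequencies $\pm s_l$ and $\pm1/m$. Let $Y_k(\theta)$ be the real part of the vector of the same combinations of the $Z_k(\pm s_l,\pm1/m;\theta)$. Put

$$V_k(\theta,F)=E_F\dot v\,E_F(z\ell_m)\,\zeta_k(\theta)'+E_F(z\bar v)\,E_F\dot\ell_m\,\zeta_{-k}(\theta)'.$$

When $F_0\in\mathcal F(m)$, Lemma 4 states that

$$Y_k(\theta)=\frac1n\sum_{t\in\Lambda}\bar v(\varepsilon_t)\ell_m(\varepsilon_{t-k})+V_k(\theta_0,F_0)(\theta_0-\theta)+\mathcal R, \tag{5.1}$$

with $\mathcal R$ as in (4.11). Here and below, functions of the $\varepsilon_t$ are formed with $F=F_0$. Our score statistic, its slope and the Newton step are

$$T_m(\theta,F)=\sum_{k\in W_0}\zeta_k(\theta)\pi_m(F)'Y_k(\theta),\qquad\Omega_m(\theta,F)=\sum_{k\in W_0}\zeta_k(\theta)\pi_m(F)'V_k(\theta,F),$$

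$$\mathcal N_m(\theta,F)=\theta+\Omega_m(\theta,F)^{-1}T_m(\theta,F). \tag{5.2}$$

Theorem 1 gives no rate, so we first iterate (5.2), applying Le Cam's discretization device on successively finer grids. Let $\bar m$ be the least $m\ge\bar A$ with $\det\Omega_m(\bar\theta,\bar F)\ge1/m$. Let $\delta_i=2^{-i}/\log n$, and let $[\theta]_i$ be a point of $\Theta\cap\delta_i\mathbb Z^p$ nearest to $\theta$. Put

$$\theta^{(0)}=[\bar\theta]_0,\qquad\theta^{(i+1)}=\big[\mathcal N_{\bar m}(\theta^{(i)},\bar F)\big]_{i+1}. \tag{5.3}$$

Let $\tilde\theta$ be the last iterate with $\delta_i\ge n^{-1/2}$. Let $\tilde F_\theta$ be the empirical distribution of the $(R_\theta x)_t$, $t\in\Lambda$. For a sequence of integers $m_n$, define

$$\hat\theta_n=\mathcal N_{m_n}(\tilde\theta,\tilde F_{\tilde\theta}),\qquad\hat\Omega_n=\Omega_{m_n}(\tilde\theta,\tilde F_{\tilde\theta}). \tag{5.4}$$

Any quantity left undefined by these rules is given an arbitrary fixed value. Finally put

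$$\Delta_n=n^{-1/2}\sum_{t\in\Lambda}\psi(\varepsilon_t)\sum_{k\ne0}\zeta_k\varepsilon_{t-k}. \tag{5.5}$$

**Theorem 2.** *Let the model conditions hold, and let $m_n\to\infty$ sufficiently slowly, the permitted rate depending only on the family $\{\beta_\theta\}$ and the sets $\Lambda_n$. Suppose that $E\varepsilon_0^4<\infty$, $J<\infty$, $\theta_0$ is an identified interior point of $\Theta$, and $\Omega$ is nonsingular. Then $\hat\Omega_n\to_p\Omega$ and*

$$n^{1/2}(\hat\theta_n-\theta_0)=\Omega^{-1}\Delta_n+o_p(1)\to_dN(0,\Omega^{-1}). \tag{5.6}$$

*Proof.* We treat in turn the series approximation, the iteration (5.3) and the final step.

*The series approximation.* Integration by parts gives $E\psi=0$, $E\varepsilon\psi=1$, and $E\psi\phi=E\dot\phi$ for smooth $\phi$ with $\phi$ and $\dot\phi$ bounded. Hence $\pi_m(F_0)$ minimizes $E(\psi-\pi'\bar v)^2+\|\pi\|^2/m$. By uniqueness of Fourier transforms, the elements of $\bar v$, for all $m$ together, span a dense subspace of the zero-mean functions in $L^2(F_0)$. It follows that $\psi_m\to\psi$ in $L^2(F_0)$. Also $\ell_m(z)\to z$ in $L^2(F_0)$. Consequently

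$$E\dot\psi_m\to J,\qquad E\varepsilon\ell_m\to\sigma_0^2,\qquad E\varepsilon\psi_m\to1,\qquad E\dot\ell_m\to1,$$

and so $\Omega_m(\theta_0,F_0)\to\Omega$ as $m\to\infty$. Put

$$\Delta_{nm}=n^{-1/2}\sum_{t\in\Lambda}\sum_{k\in W_0}\zeta_k\psi_m(\varepsilon_t)\ell_m(\varepsilon_{t-k}).$$

For zero-mean $\phi_1,\phi_2$ we have

$$E\Big\{\sum_{t\ne j}A_{tj}\phi_1(\varepsilon_t)\phi_2(\varepsilon_j)\Big\}^2\le2\|A\|_2^2\,E\phi_1^2\,E\phi_2^2, \tag{5.7}$$

whence

$$\lim_{m\to\infty}\sup_nE\|\Delta_{nm}-\Delta_n\|^2=0. \tag{5.8}$$

For fixed $m$ the summands of $\Delta_{nm}$ are bounded and finitely dependent, so its cumulants of order $l\ge3$ are $O(n^{1-l/2})$. By (1.6), its covariance matrix converges to

$$\sum_{k\in W_0}\{\zeta_k\zeta_k'E\psi_m^2E\ell_m^2+\zeta_k\zeta_{-k}'(E\psi_m\ell_m)^2\},$$

which tends to $\Omega$ with $m$. With (5.8), this gives $\Delta_n\to_dN(0,\Omega)$.

*The iteration.* We show that

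$$\tilde\theta-\theta_0=O_p(n^{-1/2}). \tag{5.9}$$

Choose $m^*>A_0$ with $\det\Omega_{m^*}(\theta_0,F_0)>1/m^*$. By Theorem 1, with probability tending to one $\bar m$ is among those $m\le m^*$ for which $F_0\in\mathcal F(m)$ and $\Omega_m(\theta_0,F_0)$ is nonsingular. It suffices to treat (5.3) with $\bar m$ replaced by one such $m$.

The matrix $\Omega_m(\theta,F)^{-1}\sum_k\zeta_k(\theta)\pi_m(F)'V_k(\theta_0,F_0)$ equals the identity at $(\theta_0,F_0)$, and is continuous there as a function on $\Theta\times\mathcal F(A_0+1)$. By (5.1) and Theorem 1, we can therefore find $r_0>0$ and events of probability tending to one on which

$$\|\mathcal N_m(\theta,\bar F)-\theta_0\|\le r/4+\xi(\theta),\qquad r=\|\theta-\theta_0\|\le r_0. \tag{5.10}$$

The events do not depend on $\theta$, and $E\xi(\theta)\le K(n^{-1/2}+rn^{-1/4})$ for each $\theta$. We may suppose that $\|\bar\theta-\theta_0\|\le r_0/2$ on these events, and that $\Theta$ contains the ball of radius $2r_0$ about $\theta_0$.

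Let $\mathcal E_i$ be the set of points of $\delta_i\mathbb Z^p$ whose distance from $\theta_0$ is at most

$$4^{-i}r_0/2+(4+2p^{1/2})\delta_i.$$

For large $n$ this radius is at most $r_0$, and $\theta^{(0)}\in\mathcal E_0$. Rounding to the $i$-th grid moves a point within $r_0$ of $\theta_0$ by at most $p^{1/2}\delta_i$. So by (5.10), $\theta^{(i)}\in\mathcal E_i$ and $\xi(\theta^{(i)})\le\delta_i$ together imply $\theta^{(i+1)}\in\mathcal E_{i+1}$.

Put $l_i=1+2^{-i}\log n$. The radius of $\mathcal E_i$ is at most $Kl_i\delta_i$, so it has at most $Kl_i^p$ points. Fix $M\ge1$, and consider the $O(\log n)$ indices with $\delta_i\ge Mn^{-1/2}$. By Markov's inequality, the probability that $\xi(\theta)>\delta_i$ for some such $i$ and some $\theta\in\mathcal E_i$ is at most

$$K\sum_il_i^p\left(n^{-1/2}\delta_i^{-1}+l_in^{-1/4}\right)\le K/M+o(1).$$

Outside a set of probability $K/M+o(1)$, the iterate with the last such index is thus within $KMn^{-1/2}$ of $\theta_0$.

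At most $1+\log_2M$ iterations remain. At each of them, a ball of radius $O(n^{-1/2})$ about $\theta_0$ contains a bounded number of grid points, and at each such point $\xi(\theta)=O_p(n^{-1/2})$. By (5.10), these iterations preserve an error of order $O_p(n^{-1/2})$. As $M$ is arbitrary, (5.9) follows.

*The final step.* Put

$$\begin{aligned}X_{nm}(\theta)={}&\left\|n^{1/2}T_m(\theta,\tilde F_\theta)-\Delta_{nm}-\Omega_m(\theta_0,F_0)\,n^{1/2}(\theta_0-\theta)\right\|\\&+\left\|\Omega_m(\theta,\tilde F_\theta)-\Omega_m(\theta_0,F_0)\right\|.\end{aligned}$$

We claim that, for fixed $m$, $X_{nm}(\theta)\to_p0$ uniformly over

$$F_0\in\mathcal F(m),\qquad\theta,\theta_0\in\Theta,\qquad\|\theta-\theta_0\|\le mn^{-1/2}. \tag{5.11}$$

Indeed, Lemmas 1 and 2 give $n^{-1}E\|QR_\theta x-Q\varepsilon\|^2\to0$ uniformly. Hence $E_{\tilde F_\theta}\phi-E\phi\to_p0$ uniformly, for each $\phi$ with $|\phi(z)|+|\dot\phi(z)|\le K(1+|z|)$. The quantities $\pi_m$ and $\Omega_m$ are locally Lipschitz functions of finitely many such expectations and of the $\zeta_k(\theta)$, the inverse in $\pi_m$ having norm at most $m$. The $\zeta_k(\theta)$ are uniformly continuous. The claim now follows from (5.1), in which $\tau\le Kn^{-1/2}$.

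There is thus an integer $n(m)$, depending only on $\{\beta_\theta\}$ and the $\Lambda_n$, such that $P\{X_{nm}(\theta)>1/m\}\le1/m$ throughout (5.11) for all $n\ge n(m)$. The requirement on $m_n$ is that $m_n\to\infty$ and $n\ge n(m_n)$ for all large $n$.

By (5.9), except with arbitrarily small probability $\tilde\theta$ is one of a bounded number of nonrandom points within $O(n^{-1/2})$ of $\theta_0$. Hence $X_{nm_n}(\tilde\theta)\to_p0$. With (5.8), (5.9) and $\Omega_{m_n}(\theta_0,F_0)\to\Omega$, this gives $\hat\Omega_n\to_p\Omega$ and

$$n^{1/2}T_{m_n}(\tilde\theta,\tilde F_{\tilde\theta})=\Delta_n-\Omega\,n^{1/2}(\tilde\theta-\theta_0)+o_p(1).$$

Substitution in (5.4) completes the proof. □

## 6. Asymptotic efficiency

To call $\hat\theta_n$ adaptive we must check that $\Omega^{-1}$ is the bound when $F_0$ is known. For this we assume also that

$$E\varepsilon_0^2\psi^2(\varepsilon_0)<\infty. \tag{6.1}$$

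Local asymptotic normality was established for ARMA models by Kreiss [16], and for fractional models by Hallin, Taniguchi, Serroukh and Choy [13]. In our setting it follows from Section 3. The underlying principle, due to Le Cam and Yang [17], is that no information is lost if the score based on the innovations can be approximated by a function of the data. Let $\mathbb P_\theta$ be the distribution of $x$ under $(\theta,F_0)$.

**Theorem 3.** *Assume the conditions of Theorem 2 and (6.1). Let $\theta_n=\theta_0+n^{-1/2}h_n$, where $h_n\to h$. Then, under $\theta_0$,*

$$\log\frac{d\mathbb P_{\theta_n}}{d\mathbb P_{\theta_0}}(x)=h'\Delta_n-\tfrac12h'\Omega h+o_p(1), \tag{6.2}$$

*and, under $\theta_n$, $n^{1/2}(\hat\theta_n-\theta_n)\to_dN(0,\Omega^{-1})$. The limit distribution of any regular estimate, even one that uses $F_0$, is a convolution of $N(0,\Omega^{-1})$ with another distribution.*

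*Proof.* Write $R$, $P$ and $B$ for $R_{\theta_0}$, $P_{\theta_0}$ and $B(\beta_{\theta_0})$, and let $D=RB(\beta_{\theta_n})-P$. For $0\le s\le1$ put

$$x^s=B(I+sD)\varepsilon=\{(1-s)B+sB(\beta_{\theta_n})\}\varepsilon.$$

Then $x^0\sim\mathbb P_{\theta_0}$, $x^1\sim\mathbb P_{\theta_n}$ and $Rx^s=(P+sD)\varepsilon$. By Lemma 2, $\|D\|\to0$ and $\|D-n^{-1/2}B(h'\gamma_{\theta_0})\|_2\to0$. The latter therefore holds also for $A_s=(I+sD)^{-1}D$ in place of $D$, uniformly in $s$.

For $\|A\|_2<\infty$ define

$$\mathcal S(A)=\sum_{t,j}A_{tj}\{\psi(\varepsilon_t)\varepsilon_j-1(t=j)\}.$$

By (5.7) and (6.1), $E\mathcal S(A)^2\le K\|A\|_2^2$. Since $\zeta_0=0$,

$$\sup_sE|\mathcal S(A_s)-h'\Delta_n|\to0. \tag{6.3}$$

If $w$ is continuously differentiable with compact support in $\mathbb R^n$, then

$$E\,\nabla w(x^s)'B(I+sD)A\varepsilon=E\,w(x^s)\mathcal S(A). \tag{6.4}$$

When $A$ has one nonzero element this is integration by parts in one variable. The general case follows because both sides are linear in $A$ and continuous in $\|\cdot\|_2$. For $A=A_s$, the left side is $(d/ds)Ew(x^s)$.

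Consider the statistic

$$\Psi_{nm}(x)=n^{-1/2}\sum_{t:\,t+W\subset\Lambda}\ \sum_{k\in W_0}h'\zeta_k\,\psi_m((Rx)_t)\,\ell_m((Rx)_{t-k}),$$

formed with $F=F_0$. Apply (3.6) with $C=Q(P+sD)$, and (3.7) with $C=QP$ and $U=sQD$. For fixed $m$ this gives

$$\sup_sE\left|\Psi_{nm}(x^s)-E\Psi_{nm}(x^0)-h'\Delta_{nm}-s\,h'\Omega_m(\theta_0,F_0)h\right|\to0.$$

Let $m$ increase slowly and use (5.8). With $c=h'\Omega h$, we obtain smooth functions $\Psi_n$ such that

$$\sup_sE|\Psi_n(x^s)-h'\Delta_n-sc|\to0. \tag{6.5}$$

Let $\chi$ be a smooth function with compact support in $\mathbb R$. For $w$ as above with $|w|\le1$, put $w_s=w\,\chi(\Psi_n)\exp(-s\Psi_n+s^2c/2)$. By (6.4),

$$\frac d{ds}Ew_s(x^s)=E\,w_s(x^s)\{\mathcal S(A_s)-\Psi_n(x^s)+sc\}.$$

By (6.3) and (6.5), this tends to zero uniformly in $s$ and $w$. On integrating over $s$ and taking the supremum over $w$, we find that the signed measure

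$$\chi(\Psi_n)\left\{e^{-\Psi_n+c/2}\,d\mathbb P_{\theta_n}-d\mathbb P_{\theta_0}\right\}$$

tends to zero in total variation. Since $\Psi_n(x^0)=h'\Delta_n+o_p(1)$ is tight and $\chi$ is arbitrary, (6.2) follows. The remaining statements follow from (5.6) and (6.2), by Le Cam's third lemma and Hájek's convolution theorem [23, Chapters 6–8]. □

## 7. Slow convergence of CSS estimates

We conclude by showing that the conditions of Theorem 2 do permit a large truncation effect. Let $d=p=1$, $\Lambda=\{1,\dots,n\}$, and

$$x_t=\theta_0\sum_{j\ge1}c_jx_{t-j}+\varepsilon_t,\qquad\theta_0=\tfrac12,\quad\Theta=[0,\tfrac34], \tag{7.1}$$

where the $c_j\ge0$ are known and $\sum c_j=1$. The spectral density is continuous and positive, $\gamma_\theta$ is bounded, and $f_\theta(0)=(1-\theta)^{-2}$ identifies $\theta$. Also $\zeta_k=0$ for $k\le0$, so $\Omega>0$. Theorem 2 thus applies whenever $E\varepsilon_0^4$ and $J$ are finite. The CSS estimate $\check\theta_n$ is strongly consistent, by Theorem 1 of Robinson [20].

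**Theorem 4.** *For any positive sequence $u_n\to0$, the $c_j$ in (7.1) can be chosen so that, whenever $E\varepsilon_0^4<\infty$, $(\check\theta_n-\theta_0)/u_n\to\infty$ in probability along a subsequence.*

*Proof.* Choose integers $N_l$, $l\ge1$, with $N_{l+1}>2N_l$ and with $u_n+n^{-1/2}\le16^{-l}$ at $n=2N_l$. Let $c_j=2^{-l-1}$ for $j=N_l$ and $j=2N_l$, and $c_j=0$ otherwise. Put

$$z_t=\sum_{j<t}c_jx_{t-j},\qquad w_t=\sum_{j\ge t}c_jx_{t-j}.$$

Then $\check\theta_n$ is the point of $\Theta$ nearest to

$$\theta_0+\frac{\sum_{t=1}^nz_t\varepsilon_t+\theta_0\sum_{t=1}^nz_tw_t}{\sum_{t=1}^nz_t^2}. \tag{7.2}$$

The vectors $(z_t)$ and $(w_t)$ are obtained from $\varepsilon$ by matrices with $n$ rows and norm at most $2$. So the denominator in (7.2) is $O_p(n)$, and the numerator has variance $O(n)$.

All the moving average coefficients of $x_t$ are nonnegative, and $\operatorname{cov}(x_0,x_k)\ge\sigma_0^2\theta_0c_k$. Thus $Ez_tw_t\ge0$ for all $t$, while for $N_l<t\le2N_l$

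$$Ez_tw_t\ge c_{N_l}c_{2N_l}\operatorname{cov}(x_0,x_{N_l})\ge\sigma_0^2\,2^{-3l-4}.$$

Since $Ez_t\varepsilon_t=0$, at $n=2N_l$ the numerator has mean at least $\sigma_0^2n8^{-l}/64$. Its standard deviation is $O(n16^{-l})$. As $8^{-l}/u_n\to\infty$ and $\theta_0$ is interior to $\Theta$, the result follows. □
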